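# An Iterative Method for Set-Valued Mixed Quasi-Variational Inequalities with an Unknown Contractive Core

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study set-valued mappings with convex values and closed graph that contain an unknown set-valued contraction with known constant $q<1$. The values need not be bounded or vary continuously, and no Lipschitz selection is assumed. In Hilbert space we give a method that converges strongly to a fixed point and reaches residual $\epsilon$ in $O(\epsilon^{-5\pi/(4\arccos q)})$ evaluations, whatever the dimension. In infinite dimensions, no deterministic method has an exponent below four fifths of this one. Among Banach spaces, uniform bounds for deterministic methods exist exactly in the superreflexive ones. The method solves mixed quasi-variational inequalities with a convex-valued forward term and a single-valued parameter mapping. The convergence condition of Al-Shemas and Billups is imposed only on an unknown submapping of the forward term, and only at feasible points.

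## 1 Introduction

Many iterative methods for set-valued variational inclusions descend from the fixed point theorem for set-valued contractions [4]; see, for example, [2, 8, 13]. They follow one element of the set as the iterate moves, and they need the whole set to move in a Lipschitz way. This paper asks whether a solution can still be computed when only an unknown part of the set does so.

Let $H$ be a real Hilbert space. Let $p,G:H\to H$ and $F:H\to2^H$, and let $A:H\times H\to 2^H$ be maximal monotone in its first argument. The problem is to find $u\in H$ with

$$0\in F(u)+A(p(u),G(u)).\tag{1}$$

With $F(u)=N(S(u),T(u))$, this is the problem of Huang et al. [8] for single-valued $G$.

Al-Shemas and Billups [2] argued that a useful theory must admit empty and unbounded values, and they introduced step size controls for this purpose. Their convergence theorem, however, assumes Lipschitz continuity in the Hausdorff pseudo-metric on all of $H$. The empty set is infinitely far from every nonempty set, so this assumption excludes empty values. It also excludes a half-space whose normal turns.

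Step size control does not remove the difficulty. Identify the plane with $\mathbb C$, fix $0<q<1$, and put

$$\Phi(v)=\{y\mid \langle iv,y-v\rangle\ge q\|v\|^2\}.$$

Then $\Phi$ contains the contraction $v\mapsto qiv$, and its only fixed point is $0$. But the point of $\Phi(v)$ nearest to $v\ne 0$ is $v+qiv$. Every step toward that point, however short, increases $\|v\|$.

We assume that a convex-valued mapping $\Phi$ with closed graph contains some *set-valued* contraction, called a core. A fixed point then exists by [4], applied to the closures of the values of the core. The difficulty is to find one, because the core is never observed. We prove the following.

- In Hilbert space, one method converges strongly and has a polynomial evaluation bound independent of the dimension (Theorem 4.5). It applies to (1) under hypotheses (H1) and (H2) below (Corollary 4.6).
- In infinite dimensions, its exponent is within a factor $5/4$ of the best possible for deterministic methods, for every $q\in(0,1)$ (Theorem 5.1).
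- A Banach space admits a deterministic method with a uniform evaluation bound if and only if it is superreflexive. Strong convergence and a polynomial bound are then both available (Theorem 5.2).

Two extreme cases are classical. If $\Phi$ is its own core, the methods of [2, 4, 8] apply. If the core is constant, all values have a common point, and the relaxation method [1, 11] applies. For single-valued strongly monotone Lipschitz equations, Vasin et al. [17] allow the operator to be known only up to a relative error, of order at most the inverse square root of the condition number. Corollary 4.7 permits every relative error below one. We know of no published method that covers an unknown core.

The usual way to pass from sets to points does not help here. The Steiner point multiplies Lipschitz constants by a factor of order $\sqrt{\dim H}$, and in infinite dimensions there is no Lipschitz rule for selecting a point from each closed bounded convex set [14]. Elements of a core can be followed along a path, but two paths with the same ends may give different elements. Our proof therefore compares elements only along the edges of a tree. Its main step is to construct step sizes for which a suitable tree always exists. The tree itself depends on later iterates and appears only in the analysis.

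## 2 Preliminaries

Let $E$ be a real Banach space. For nonempty sets $\Gamma,\Lambda\subset E$, put

$$M(\Gamma,\Lambda)=\max\Big\{\sup_{x\in\Gamma}\operatorname{dist}(x,\Lambda),\ \sup_{y\in\Lambda}\operatorname{dist}(y,\Gamma)\Big\}.$$

We write $J_\rho^{A(\cdot,z)}=(I+\rho A(\cdot,z))^{-1}$ for the resolvent, which is nonexpansive and defined on all of $H$. Throughout, $0<q<1$.

**Definition 2.1** *A $q$-core of $\Phi:E\to2^E$ is a mapping $\Phi_0$ such that, for all $v,w\in E$,*

$$\emptyset\ne\Phi_0(v)\subset\Phi(v),\qquad M(\Phi_0(v),\Phi_0(w))\le q\|v-w\|.$$

*Given a starting point $v^0$, the class $\mathcal F(q,R)$ consists of the mappings with convex values and closed graph that have a $q$-core with $\operatorname{dist}(v^0,\Phi_0(v^0))\le R$.*

The word "core" is borrowed from Lipschitz selection theory [16]. The *residual* of $v$ is $\operatorname{res}(v)=\operatorname{dist}(v,\Phi(v))$. An *evaluation* reveals the set $\Phi(v)$ at one point $v$.

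Fix a core $\Phi_0$. A *cut of depth $d>0$ at $v$* is a functional $\ell$ of norm one such that

$$\ell(y-v)\ge d\qquad\text{for all }y\in\Phi_0(v).$$

In Hilbert space we identify cuts with unit vectors. If $\operatorname{res}(v)\ge d$, separating $\Phi(v)$ from the open ball of radius $d$ about $v$ gives such a cut. No knowledge of $\Phi_0$ is needed for this.

**Definition 2.2** *An amplifier with length $m\ge2$, factor $\kappa>1$ and radius $\Lambda$ is a rule, independent of $\Phi_0$, with the following property. Given $v$ and $d$, it successively chooses at most $m$ points within distance $\Lambda d$ of $v$, and receives a cut of depth $d$ at each. It then produces a cut of depth $\kappa d$ at $v$.*

## 3 Iterative Algorithm

Let $X=\{u\mid A(p(u),G(u))\neq\emptyset\}$ be the feasible set of (1), and fix $\rho>0$. We use two hypotheses.

**(H1)** The mapping $p$ is strongly monotone with constant $\delta$ and Lipschitz with constant $\sigma$. The mapping $G$ is Lipschitz with constant $\mu$. For all $v,z,z'\in H$,

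$$\|J_\rho^{A(\cdot,z)}(v)-J_\rho^{A(\cdot,z')}(v)\|\le\lambda\|z-z'\|.$$

**(H2)** The restriction of $F$ to $X$ has convex values, and its graph is closed in $X\times H$. There are $\eta>0$ and nonempty sets $F_0(u)\subset F(u)$, for $u\in X$, such that

$$M\big(u-\rho F_0(u),\,u'-\rho F_0(u')\big)\le\eta\|u-u'\|\qquad(u,u'\in X)$$

and

$$\theta:=1-2\sqrt{1-2\delta+\sigma^2}-\eta-\lambda\mu>0.\tag{2}$$

In the setting of [2, Theorem 4.5], estimates (18) and (19) of that paper supply $\eta$ for $F_0=N(S,T)$, and $\theta$ is the constant in its proof. Here $F_0$ is unknown, and $F$ may be empty outside $X$.

The next lemma uses the normal map, or resolvent equation, substitution [13, 15].

**Lemma 3.1** *Assume (H1) and (H2). For each $v\in H$, the equation*

$$p(u)=J_\rho^{A(\cdot,G(u))}(v)\tag{3}$$

*has a unique solution $u(v)$, which lies in $X$ and is Lipschitz in $v$. The mapping*

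$$\Phi(v)=p(u(v))-\rho F(u(v))\tag{4}$$

*has convex values, closed graph, and a $(1-\theta)$-core. If $v\in\Phi(v)$, then $u(v)$ solves (1). For every $v$, the point $u=u(v)$ satisfies*

$$\operatorname{dist}\big(0,F(u)+A(p(u),G(u))\big)\le\operatorname{res}(v)/\rho.\tag{5}$$

**Proof** Put $\chi=\sqrt{1-2\delta+\sigma^2}$. Then $I-p$ is $\chi$-Lipschitz, and $\chi\ge1-\delta$ because $\sigma\ge\delta$. Hence

$$\delta-\lambda\mu\ge1-\chi-\lambda\mu=\chi+\eta+\theta>0.$$

The mapping $p$ is bijective with a $(1/\delta)$-Lipschitz inverse. So $u\mapsto p^{-1}\big(J_\rho^{A(\cdot,G(u))}(v)\big)$ is a contraction, and (3) has a unique solution. Subtracting two instances of (3) gives

$$(\delta-\lambda\mu)\|u(v)-u(v')\|\le\|v-v'\|.$$

By (3), $a:=(v-p(u))/\rho$ belongs to $A(p(u),G(u))$. Thus $u\in X$ and $v-\Phi(v)=\rho(F(u)+a)$. This proves (5) and the assertion about fixed points.

The values of $\Phi$ are convex, and its graph is closed because $u(\cdot)$ is continuous. Finally, $\Phi_0(v)=p(u(v))-\rho F_0(u(v))$ is $M$-Lipschitz with constant $(\chi+\eta)/(\chi+\eta+\theta)$. This is at most $1-\theta$, since $\chi+\eta+\theta\le1$. □

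It remains to find a fixed point of a mapping $\Phi\in\mathcal F(q,R)$. Fix an amplifier.

**Algorithm 1**

**Step 0** Evaluate $\Phi(v^0)$ and put $d_0=\operatorname{res}(v^0)$. If $d_0=0$, stop. Otherwise call $\mathrm{CUT}(v^0,\kappa^id_0)$ for $i=1,2,\ldots$ in turn.

The procedure $\mathrm{CUT}(v,d)$ consists of the following steps.

**Step 1** Evaluate $\Phi(v)$. If $\operatorname{res}(v)\ge d$, return a cut of depth $d$ obtained from $\Phi(v)$.

**Step 2** Otherwise run the amplifier with data $(v,d/\kappa)$. When it asks for a cut at a point $w$, call $\mathrm{CUT}(w,d/\kappa)$.

**Step 3** Return the cut produced by the amplifier.

**Discussion** The iterates $v^0,v^1,\ldots$ are all the points of evaluation, in order. The algorithm repeatedly tries to prove that the core is far from the current point. Some of these attempts can never finish, and they lead to a fixed point. Neither $R$ nor a target accuracy is required.

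In Hilbert space, our amplifier has a simple form. Given $(v,d)$, it asks for a cut $n_k$ of depth $d$ at

$$v_k=v+d\sum_{l<k}\alpha_{kl}n_l,\qquad k=0,\ldots,m-1,\tag{6}$$

and produces the normalized mean of the $n_k$. The triangular array of step sizes $\alpha_{kl}$ does not depend on $\Phi$ or $H$.

For problem (1), we assume that (3) is solved exactly. That equation does not involve $F$. If $p=I$ and $A$ does not depend on its second argument, solving it is one resolvent evaluation.

## 4 Convergence Theorems

We first show that any amplifier gives convergence. We disregard the trivial case $d_0=0$.

**Lemma 4.1** *Let $E$ be a Banach space with an amplifier of length $m$ and factor $\kappa$, and let $\Phi\in\mathcal F(q,R)$. The iterates of Algorithm 1 converge strongly to a fixed point of $\Phi$. For $0<\epsilon\le R$, an iterate with residual below $\epsilon$ occurs within*

$$4m^2(R/\epsilon)^{\ln m/\ln\kappa}\tag{7}$$

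*evaluations. The bound (7) does not require the graph to be closed.*

**Proof** Every call that returns gives a valid cut, by induction over its finite tree of subcalls. A cut at $v^0$ has depth at most $R$. Hence some call in Step 0 never returns. Its depth $\bar d$ is at most $\kappa R$, because $d_0\le R$ and all earlier calls returned.

A call $\mathrm{CUT}(v,d)$ that never returns has $\operatorname{res}(v)<d$. It makes at most $m$ subcalls, so one of them never returns. We obtain nested calls $\mathrm{CUT}(\bar v_j,\bar d\kappa^{-j})$, $j=0,1,\ldots$, none of which returns, with $\operatorname{res}(\bar v_j)\to0$.

After the $j$th of these calls begins, every evaluation takes place inside it. All these iterates therefore lie within

$$\Lambda\bar d\kappa^{-j}(\kappa^{-1}+\kappa^{-2}+\cdots)=\frac{\Lambda\bar d\kappa^{-j}}{\kappa-1}$$

of $\bar v_j$. Thus the whole sequence is Cauchy. Its limit $\bar v$ is also the limit of $\bar v_j$. There are $y_j\in\Phi(\bar v_j)$ with $y_j-\bar v_j\to0$, so $\bar v\in\Phi(\bar v)$.

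For (7), we may assume $d_0\ge\epsilon$. Give a call of depth $d$ the height $h=\lceil\log_\kappa(d/\epsilon)\rceil$, and regard the initial evaluation as a call of depth $d_0$ in Step 0. Count evaluations up to and including the first with residual below $\epsilon$. Until then, calls of height zero return in Step 1. A call of height $h$ therefore contributes at most $1+m+\cdots+m^h\le2m^h$ evaluations. The calls in Step 0 have distinct heights between $0$ and $\log_\kappa(R/\epsilon)+2$. Summing gives (7). □

We now construct an efficient amplifier in Hilbert space. Fix $1<r<2$ and $m=2^L$ with $L\ge1$. Let $P_j$ be the orthogonal projection on $\mathbb R^m$ that averages over consecutive dyadic blocks of length $2^j$. Define

$$K=\sum_{j=0}^L\tau_jP_j,\qquad \tau_0=1,\qquad \tau_j=r^j-r^{j-1}\ \ (0<j<L),\qquad \tau_L=\frac{r^L-r^{L-1}}{1-r/2}.$$

The matrix $K$ is positive definite, and we write $\|x\|_K^2=x^TKx$.

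Identify $x\in\mathbb R^m$ with the function on $[0,\infty)$ that equals $x_k$ on $[k,k+1)$ and vanishes on $[m,\infty)$. Write $x(I)$ for its integral over $I$. Then

$$\|x\|_K^2=\Big(1-\frac1r\Big)\sum_{j\in\mathbb Z}\Big(\frac r2\Big)^j\sum_{|I|=2^j}x(I)^2,\tag{8}$$

where $I$ runs over the half-open dyadic intervals in $[0,\infty)$. Indeed, the terms with $j\le0$ give $\tau_0P_0$, those with $j\ge L$ give $\tau_LP_L$, and each remaining term gives $\tau_jP_j$. From (8), and from $P_j\succeq P_L$, we obtain

$$K_{kk}=\frac1{2-r},\qquad K\succeq r^LP_L.\tag{9}$$

Put

$$s=(r-1)\sqrt{2/r}=\sqrt8\,\sinh\big(\tfrac12\ln r\big)\in(0,1).$$

The next lemma bounds the angle between past and future, in the sense of Helson and Szegő [7], for the inner product defined by $K$.

**Lemma 4.2** *Let $0<k<m$. If $x$ is supported on $\{0,\ldots,k-1\}$ and $y$ on $\{k,\ldots,m-1\}$, then*

$$|x^TKy|\le\frac{2s}{1+s^2}\|x\|_K\|y\|_K.$$

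**Proof** Put $t=\sqrt{r/2}$ and $\nu=1-1/r$. For $j\in\mathbb Z$, let $I_j$ be the dyadic interval of length $2^j$ containing the point $k$, and let $I_j'=I_{j+1}\setminus I_j$. Every dyadic interval either is one of the $I_j$ or lies in exactly one $I_j'$.

For $z\in\mathbb R^m$, define $a_j=t^jz(I_j')$ and $b_j=t^jz(I_j)$. Let $\mathcal E_j$ be the contribution to (8) of the intervals contained in $I_j'$. By the Cauchy–Schwarz inequality,

$$\mathcal E_j\ge\nu\sum_{i\le j}(r/2)^i\,2^{i-j}z(I_j')^2=a_j^2.$$

Consequently $a,b\in\ell^2(\mathbb Z)$, and

$$\|z\|_K^2=\mathcal R+\|a\|^2+\nu\|b\|^2,\qquad \mathcal R:=\sum_j(\mathcal E_j-a_j^2)\ge0.$$

Since $z(I_{j+1})=z(I_j)+z(I_j')$, we have $a_j=b_{j+1}/t-b_j$. The triangle inequality gives

$$\frac t{1+t}\|a\|\le\|b\|\le\frac t{1-t}\|a\|.$$

Using $\nu t^2=t^2-\frac12$, we obtain

$$\mathcal R+c_-\|a\|^2\le\|z\|_K^2\le\mathcal R+c_+\|a\|^2,\qquad c_\pm=\frac{(2t\mp1)^2}{2(1\mp t)^2}.$$

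Each $I_j'$ lies entirely on one side of $k$. Thus $\mathcal R$ and $\|a\|$ are the same for $z=x+y$ and $z=x-y$. Since $s=(2t^2-1)/t$, it follows that

$$\|x\pm y\|_K^2\le\frac{c_+}{c_-}\|x\mp y\|_K^2=\Big(\frac{1+s}{1-s}\Big)^2\|x\mp y\|_K^2.$$

We may take $\|x\|_K=\|y\|_K=1$. With $c=|x^TKy|$, the last inequality says $(1+c)(1-s)^2\le(1-c)(1+s)^2$, which is the assertion. □

The angle bound yields the step sizes. The following lemma is a finite-dimensional consequence of Arveson's distance formula [3]. We include a direct proof, which also shows how to compute them.

**Lemma 4.3** *Let $0<\bar q<(1-s^2)/(1+s^2)$. There is a lower triangular matrix $B$ such that*

$$B+B^T\succeq\bar q^{\,2}K+B^TK^{-1}B,\qquad 0\le B_{kk}\le\frac2{2-r}.\tag{10}$$

**Proof** On $\mathbb R^m\times\mathbb R^m$, consider the quadratic form

$$Q(x,w)=2x^Tw-\bar q^{\,2}x^TKx-w^TK^{-1}w.$$

Let $V_k$ consist of the pairs whose two components are supported on $\{k,\ldots,m-1\}$, and let $V_m=\{0\}$.

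For $k<m$, let $Z$ be the Schur complement of the leading $k\times k$ block of $K$, with $Z=K$ if $k=0$. The trailing block of $K^{-1}$ is $Z^{-1}$. For $x\neq0$ supported on the trailing coordinates, $x^TZx$ is the squared $K$-distance from $x$ to the span of the first $k$ coordinate vectors. Lemma 4.2 therefore gives

$$x^TZx\ge\Big(\frac{1-s^2}{1+s^2}\Big)^2x^TKx>\bar q^{\,2}x^TKx.$$

On $V_k$ we have

$$Q(x,w)=\big(x^TZx-\bar q^{\,2}x^TKx\big)-(w-Zx)^TZ^{-1}(w-Zx).$$

Hence $Q$ is nondegenerate on $V_k$, with signature $(m-k,m-k)$.

The $Q$-orthogonal complement of $V_{k+1}$ in $V_k$ is therefore a plane of signature $(1,1)$, complementary to $V_{k+1}$. The coordinate $x_k$ does not vanish identically on this plane, and $Q$ is positive on a nonempty open subset of it. Choose $(x^k,w^k)$ in the plane with $Q(x^k,w^k)>0$ and $x^k_k\ne0$.

The matrices $Y$ and $W$ with columns $x^k$ and $w^k$ are lower triangular, and $Y$ is invertible. Put $B=WY^{-1}$. The chosen pairs are mutually $Q$-orthogonal and span the graph of $B$. Thus $Q(x,Bx)\ge0$ for all $x$, which is the first part of (10).

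Finally, let $w$ be the $k$th column of $B$. Then $2B_{kk}\ge w^TK^{-1}w\ge B_{kk}^2/K_{kk}$. The second part of (10) follows from (9). □

**Lemma 4.4** *Let $q<\bar q<(1-s^2)/(1+s^2)$, and let $B$ be as in Lemma 4.3. Put*

$$\gamma=\frac{2-r}8,\qquad\alpha_{kl}=\gamma B_{kl},\qquad\kappa=\sqrt{\gamma(\bar q^{\,2}-q^2)r^L}.$$

*In any real Hilbert space, let $n_k$ be a cut of depth $d$ at the point $v_k$ of (6), for $0\le k<m$. Then $\bar n=\frac1m\sum_kn_k$ is nonzero, and $\bar n/\|\bar n\|$ is a cut of depth $\kappa d$ at $v$.*

**Proof** Let matrices act on $H^m$, which carries the sum inner product. The matrix inequalities in (9) and (10) remain valid there, by expansion in an orthonormal basis. Write $n=(n_k)\in H^m$.

Put $w_k=v_k+d\alpha_{kk}n_k$. Every $y'\in\Phi_0(w_k)$ has distance at most $qd\alpha_{kk}$ from $\Phi_0(v_k)$. Since $0\le\alpha_{kk}\le1/4$,

$$\langle n_k,y'-w_k\rangle\ge d-(1+q)d\alpha_{kk}\ge d/2.\tag{11}$$

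Next we join $v$ to the points $w_k$ by a tree. Let $g=K^{-1}Bn$, and define

$$z^j_k=v+\gamma d\sum_{i=j}^L\tau_i(P_ig)_k,\qquad j=0,\ldots,L+1.$$

Then $z_k^{L+1}=v$ and $z_k^0=v+\gamma d(Bn)_k=w_k$. For $j\le L$, the vector $z^j$ is constant on dyadic blocks of length $2^j$.

Fix $y\in\Phi_0(v)$ and $q_1\in(q,\bar q)$. Set $y_k^{L+1}=y$ for all $k$. For $j=L,\ldots,0$, make one choice for each block of length $2^j$ to obtain $y^j_k\in\Phi_0(z_k^j)$, constant on these blocks, with

$$\|y_k^j-y_k^{j+1}\|\le q_1\|z_k^j-z_k^{j+1}\|=q_1\gamma d\,\tau_j\|(P_jg)_k\|.$$

This is possible because $q_1>q$. If $z_k^j=z_k^{j+1}$, keep the previous element.

Apply (11) to $y^0_k$, sum over $k$, and telescope in $j$. The differences $y^j-y^{j+1}$ and $z^j-z^{j+1}$ lie in the range of $P_j$, so

$$
\begin{aligned}
\frac{md}2-m\langle\bar n,y-v\rangle
&\le\sum_{j=0}^L\big\langle P_jn,\ (y^j-y^{j+1})-(z^j-z^{j+1})\big\rangle\\
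&\le\gamma d\sum_{j=0}^L\tau_j\big(q_1\|P_jn\|\,\|P_jg\|-\langle P_jn,P_jg\rangle\big)\\
&\le\frac{\gamma d}2\big(q_1^2\langle n,Kn\rangle+\langle g,Kg\rangle-2\langle n,Kg\rangle\big)\\
&\le-\frac{\gamma d}2(\bar q^{\,2}-q_1^2)\langle n,Kn\rangle.
\end{aligned}
$$

The last step uses $Kg=Bn$ and (10). By (9), $\langle n,Kn\rangle\ge r^Lm\|\bar n\|^2$. Letting $q_1\downarrow q$ gives

$$\langle\bar n,y-v\rangle\ge\frac d2\big(1+\kappa^2\|\bar n\|^2\big)\ge\kappa d\|\bar n\|.$$

The middle expression is positive, so $\bar n\ne0$. Since $y\in\Phi_0(v)$ was arbitrary, the lemma follows. □

For the main theorem, define

$$\omega(q)=\frac{\ln2}{\operatorname{arsinh}\sqrt{\dfrac{1-q}{8(1+q)}}}.$$

**Theorem 4.5** *Let $0<q<1$ and $\omega>\omega(q)$. There are an amplifier of the form (6) and a constant $C$, depending only on $q$ and $\omega$, with the following property. For every real Hilbert space and every $\Phi\in\mathcal F(q,R)$, the iterates of Algorithm 1 converge strongly to a fixed point of $\Phi$. For $0<\epsilon\le R$, an iterate with residual below $\epsilon$ occurs within $C(R/\epsilon)^\omega$ evaluations. Moreover,*

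$$\omega(q)\le\frac{4\sqrt2\ln2}{\arccos q}<\frac54\cdot\frac{\pi}{\arccos q}.\tag{12}$$

**Proof** Choose $r$ with

$$\frac{\ln2}\omega<\frac12\ln r<\frac{\ln2}{\omega(q)}.$$

Since $\operatorname{arsinh}(1/\sqrt8)=\frac12\ln2$, we have $\omega(q)>2$, and so $1<r<2$. The upper bound on $r$ says that $s^2<(1-q)/(1+q)$, or equivalently $q<(1-s^2)/(1+s^2)$. Choose $\bar q$ between these last two numbers.

In Lemma 4.4, as $L\to\infty$, we have $\kappa\to\infty$ and $\ln m/\ln\kappa\to2\ln2/\ln r<\omega$. Fix $L$ with $\kappa>1$ and $\ln m/\ln\kappa\le\omega$. Then (6) is an amplifier with radius $\max_k\sum_{l<k}|\alpha_{kl}|$. Lemma 4.1 gives both assertions, with $C=4m^2$.

For (12), put $y=\frac12\arccos q<\pi/4$. Then

$$\sqrt{\frac{1-q}{1+q}}=\tan y\ge y+\frac{y^3}3\ge\sinh y\ge\sqrt8\,\sinh\frac y{\sqrt8}.$$

Hence $\omega(q)\le\sqrt8\ln2/y$. Finally, $4\sqrt2\ln2<3.922<5\pi/4$. □

**Corollary 4.6** *Assume (H1) and (H2), and apply Algorithm 1 to (4), with the amplifier of Theorem 4.5 for $q=1-\theta$ and $\omega=3/\sqrt\theta$. The points $u^n=u(v^n)$ lie in $X$ and converge strongly to a solution of (1). As $\epsilon\to0$, a point with*

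$$\operatorname{dist}\big(0,F(u^n)+A(p(u^n),G(u^n))\big)<\epsilon$$

*occurs within $O(\epsilon^{-3/\sqrt\theta})$ evaluations of $F$. The implied constant depends only on $\theta$, $\rho$ and $\operatorname{dist}(v^0,\Phi_0(v^0))$.*

**Proof** Since $\arccos(1-\theta)\ge\sqrt{2\theta}$, (12) gives $\omega(q)\le4\ln2/\sqrt\theta<3/\sqrt\theta$. Apply Lemma 3.1 and Theorem 4.5. □

**Corollary 4.7** *Let $g:H\to H$ be strongly monotone and Lipschitz, with known constants. Suppose that only values $\tilde g(v)$ with $\|\tilde g(v)-g(v)\|\le\alpha\|g(v)\|$ are available, where $\alpha<1$ is known. Then Algorithm 1 can be restarted after boundedly many evaluations each time, so that the restart points converge linearly to the zero of $g$. The rate does not depend on the dimension.*

**Proof** The set $F(v)=\{x\mid\|\tilde g(v)-x\|\le\alpha\|x\|\}$ is a closed ball containing $g(v)$. All its elements have norm at least $c\|g(v)\|$, where $c=(1-\alpha)/(1+\alpha)$. Choose $\rho$ so that $I-\rho g$ is a contraction. It is a core of $\Phi=I-\rho F$, and $\rho\|g(v)\|\le\operatorname{res}(v)/c$.

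By (7), a run from any point halves the residual within $C(2/c)^\omega$ evaluations. Restart there. By strong monotonicity, the distance to the zero of $g$ is at most a constant times the residual. □

The rate in this corollary is poor for ill-conditioned problems. What it shows is that the admissible error need not depend on the condition number.

## 5 Lower Bounds and Banach Spaces

A *deterministic method* chooses each evaluation point as an arbitrary function of the sets already revealed. Its output counts as an evaluation point. We may assume that it never repeats a point, and we take $v^0=0$.

Both lower bounds use resisting oracles [12]. The first uses the classical Cauchy–Toeplitz matrix. It was suggested by the role that growth of triangular factors plays in Feischl's analysis of Galerkin methods [6].

**Theorem 5.1** *Let $H$ be infinite-dimensional, $0<q<1$, $R>0$, and $b=\arccos(q)/\pi$. For every deterministic method and every $n\ge1$, there is $\Phi\in\mathcal F(q,R)$ for which each of the first $n$ evaluation points has residual at least $R\sqrt{b/6}\;n^{-b}$. Consequently, no uniform bound $C(R/\epsilon)^\omega$ holds with $\omega<\pi/\arccos q$.*

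**Proof** Put $a=\frac12-b$, so that $q=\sin\pi a$. For $0\le j,l<2n$, let

$$T_{jl}=\frac{\sin\pi a}{\pi(a+l-j)}=\frac1{2\pi}\int_0^{2\pi}e^{ia(t-\pi)}e^{i(l-j)t}\,dt.$$

Thus $T$ is a compression of multiplication by $e^{ia(t-\pi)}$, and

$$\|I-\cos(\pi a)T\|\le\max_{|\phi|\le\pi a}|1-\cos(\pi a)e^{i\phi}|=q.\tag{13}$$

Write $(x)_j=x(x+1)\cdots(x+j-1)$. For $n\le k<2n$, define $h^k\in\mathbb R^{2n}$ by

$$h_j^k=\frac{(1-a)_j}{j!}\,\frac{(a)_{k-j}}{(k-j)!}\quad(j\le k),\qquad h_j^k=0\quad(j>k).$$

Comparison of residues gives

$$\frac{z(z-1)\cdots(z-k+1)}{\prod_{j=0}^k(z+a-j)}=\sum_{j=0}^k\frac{h_j^k}{z+a-j}.$$

Setting $z=l$, and separately letting $z\to\infty$, yields

$$(T^Th^k)_l=0\quad(l<k),\qquad\sum_jh_j^k=1.\tag{14}$$

For $0<x<1$, we have $(x)_j/j!=\prod_{l=1}^j\big(1-\frac{1-x}l\big)\le(j+1)^{x-1}$. Put $y=k/2+1$ and split the following sum at $j=k/2$:

$$\|h^k\|^2\le\sum_{j=0}^k(j+1)^{-2a}(k-j+1)^{2a-2}\le y^{-2a}\Big(1+\frac1{2b}\Big)+\frac{y^{-1}}{2b}\le\frac3b\,n^{-2a}.\tag{15}$$

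Choose orthonormal vectors $e_0,\ldots,e_{n-1}$. When the method evaluates at $v^t$, where $0\le t<n$, put $k=n+t$. Choose a unit vector $e_k$ orthogonal to $e_0,\ldots,e_{k-1}$ and to all evaluation points so far, and answer

$$\Phi(v^t)=\Big\{x\ \Big|\ \Big\langle\sum_{j\le k}h_j^ke_j,\ x-v^t\Big\rangle\ge\frac R{\sqrt{2n}}\Big\}.$$

By (15), the residual is at least $R\sqrt{b/6}\,n^{-b}$.

After $n$ answers, let $U:\mathbb R^{2n}\to H$ be the isometry with columns $e_j$, and put

$$f(v)=U\big(I-\cos(\pi a)T\big)U^*v+\frac R{\sqrt{2n}}\sum_je_j.$$

Then $\|f(0)\|=R$, and $f$ is a $q$-contraction by (13). The coordinates of $U^*v^t$ with index at least $k=n+t$ vanish. So (14) gives $\langle Uh^k,f(v^t)-v^t\rangle=R/\sqrt{2n}$, and hence $f(v^t)\in\Phi(v^t)$.

Set $\Phi(v)=\{f(v)\}$ at all other points. The graph of $\Phi$ is a finite union of closed sets, so $\Phi\in\mathcal F(q,R)$. □

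For Banach spaces we use two known facts. A superreflexive space has an equivalent uniformly convex norm [5]. If $E$ is not superreflexive, then for every $N$ there are $x_1,\ldots,x_N\in E$ and $\ell_1,\ldots,\ell_N\in E^*$, all of norm at most one, with $\ell_i(x_j)=\frac12$ for $i\le j$ and $\ell_i(x_j)=0$ for $i>j$ [9].

**Theorem 5.2** *Let $E$ be a real Banach space and $0<q<1$. The following are equivalent.*

1. *$E$ is superreflexive.*
2. *There are an amplifier and constants $C,\omega$ such that, for every $\Phi\in\mathcal F(q,R)$, Algorithm 1 converges strongly to a fixed point and reaches residual below any $\epsilon\in(0,R]$ within $C(R/\epsilon)^\omega$ evaluations.*
3. *Some deterministic method reaches residual below $1/4$ in a bounded number of evaluations, uniformly over $\mathcal F(q,1)$.*

**Proof** Assume (1), and let $|\cdot|$ be an equivalent uniformly convex norm. Cores, cuts and balls still refer to the original norm. Fix $\kappa\in(1,1/q)$. By Lemma 4.1, it suffices to construct an amplifier. By translation and scaling, we take $v=0$ and $d=1$.

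Let $\mathbb B$ be the closed ball of radius $\kappa$ about $0$, and put $D_0=E$. While $D_k\cap\mathbb B\neq\emptyset$, let $v_k$ minimize $|\cdot|$ on this set. Ask for a cut $\ell_k$ of depth one at $v_k$, and put

$$D_{k+1}=D_k\cap\{y\mid\ell_k(y-v_k)\ge1-q\kappa\}.$$

Every point of $\Phi_0(0)$ has distance at most $q\kappa$ from $\Phi_0(v_k)$. Thus $\Phi_0(0)\subset D_k$ for all $k$.

If $v_{k+1}$ is defined, then $\|v_{k+1}-v_k\|\ge1-q\kappa$, and the midpoint of these two points lies in $D_k\cap\mathbb B$. Since $|\cdot|^2$ is uniformly convex on bounded sets, there is $c>0$, depending only on the norms, $q$ and $\kappa$, with

$$|v_k|^2\le\Big|\frac{v_k+v_{k+1}}2\Big|^2\le\frac{|v_k|^2+|v_{k+1}|^2}2-c.$$

Hence $|v_{k+1}|^2\ge|v_k|^2+2c$, and the process ends after a uniformly bounded number of steps. Separating the final $D_k$ from $\mathbb B$ gives a cut of depth $\kappa$. This proves (2), which clearly implies (3).

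Now suppose that $E$ is not superreflexive. Given $n$, take $x_j$ and $\ell_i$ as above with $N=2^n$. Maintain an interval of indices, initially $\{1,\ldots,N\}$. At an evaluation point $v$, let $i$ be the first index in the upper half of the interval.

- If $\ell_i(v)\le1/4$, answer $\{y\mid\ell_i(y)\ge1/2\}$ and keep the upper half.
- Otherwise, answer $\{y\mid\ell_i(y)\le0\}$ and keep the lower half.

Each residual is at least $1/4$. After $n$ answers one index $j$ remains, and $x_j$ belongs to every answer. Setting $\Phi(v)=\{x_j\}$ at all other points gives a member of $\mathcal F(q,1)$. Since $n$ was arbitrary, (3) fails. □

**Remark 5.3** Theorem 5.2 covers mappings that have no Lipschitz selection at all. Let $Y$ be an uncomplemented closed subspace of $\ell^4$, with quotient mapping $\Pi$. On the superreflexive space $\ell^4\oplus_2(\ell^4/Y)$, the mapping $\Phi(x,z)=q\,\Pi^{-1}(z)\times\{0\}$ is its own $q$-core. A Lipschitz selection would give a Lipschitz right inverse $h$ of $\Pi$, and hence a Lipschitz retraction $x\mapsto x-h(\Pi x)+h(0)$ onto $Y$. But a reflexive subspace that is a Lipschitz retract is complemented [10].

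## 6 Summary

For mappings with convex values and closed graph, an unknown set-valued contraction inside the mapping is enough to compute a fixed point. In every superreflexive space, Algorithm 1 converges strongly and satisfies a polynomial evaluation bound. In other Banach spaces, no deterministic method has a uniform bound.

In infinite-dimensional Hilbert space, the best deterministic exponent lies between $\pi/\arccos q$ and $\omega(q)$. These differ by a factor below $5/4$, and both tend to $2$ as $q\to0$. We have not determined the exact exponent.

For problem (1), the results allow $F$ to be discontinuous, to have unbounded values, and to be empty at infeasible points. They require convex values and a single-valued $G$, which the theorem of [2] does not.

## References

[1] S. Agmon. The relaxation method for linear inequalities. *Canad. J. Math.*, 6:382–392, 1954.

[2] E. Al-Shemas and S. C. Billups. An iterative method for generalized set-valued nonlinear mixed quasi-variational inequalities. Preprint, December 2001.

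[3] W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.*, 20:208–233, 1975.

[4] H. Covitz and S. B. Nadler, Jr. Multi-valued contraction mappings in generalized metric spaces. *Israel J. Math.*, 8:5–11, 1970.

[5] P. Enflo. Banach spaces which can be given an equivalent uniformly convex norm. *Israel J. Math.*, 13:281–288, 1972.

[6] M. Feischl. Inf-sup stability implies quasi-orthogonality. *Math. Comp.*, 91, 2022. arXiv:2008.12198.

[7] H. Helson and G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.*, 51:107–138, 1960.

[8] N.-J. Huang, M.-R. Bai, Y. J. Cho, and S. M. Kang. Generalized nonlinear mixed quasi-variational inequalities. *Comput. Math. Appl.*, 40(2-3):205–215, 2000.

[9] R. C. James. Some self-dual properties of normed linear spaces. In *Symposium on Infinite Dimensional Topology*, Ann. of Math. Studies 69, pages 159–175, 1972.

[10] J. Lindenstrauss. On nonlinear projections in Banach spaces. *Michigan Math. J.*, 11:263–287, 1964.

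[11] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.*, 6:393–404, 1954.

[12] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] M. A. Noor. Generalized set-valued variational inclusions and resolvent equations. *J. Math. Anal. Appl.*, 228(1):206–220, 1998.

[14] K. Przesławski and D. Yost. Continuity properties of selectors and Michael's theorem. *Michigan Math. J.*, 36:113–134, 1989.

[15] S. M. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.*, 17:691–714, 1992.

[16] P. Shvartsman. The core of a 2-dimensional set-valued mapping. Existence criteria and efficient algorithms for Lipschitz selections of low dimensional set-valued mappings. arXiv:2010.04540, 2020.

[17] A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov, and A. Gasnikov. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.
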